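\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathcal{D}}
\begin{document}
\title{Limits to Learning with Free Fields above the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A free field with $\alpha$ derivatives in its action gives an ultraviolet
finite prior on probability distributions in $D$ dimensions when
$2\alpha>D$. Can a better parametrization rescue the case $2\alpha<D$? We
let the density on a torus be proportional to an arbitrary nonnegative
function of the field within a distance $r$, the same function at every
point. For each continuous, positive target distribution we find, as
$r\to0$, the smallest possible excess logarithmic loss averaged over the
first $N$ samples. Learning sets in at
$N\sim r^{-(D-2\alpha)}/\ln(1/r)$, and we obtain the exact learning curve
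on this scale. For $\alpha\le1$ it is approached by exponentiating the
smeared field, at a coupling that does not depend on the target. If $r$ is
sent to zero first, every limiting prior is a flat background plus randomly
placed point masses.
\end{abstract}
\maketitle

Anyone who draws a histogram has to choose a bin size, and would prefer that
the conclusions not depend on it. Bialek, Callan and Strong \cite{bcs}
proposed a way around the choice: write the unknown distribution as
$Q\propto e^{-\phi}$, give $\phi$ the free action
$\frac12\ell^{2\alpha-D}\int d^Dx\,(\partial^\alpha\phi)^2$, and let Bayes'
rule decide how much detail the data support. To keep the theory finite in
the ultraviolet they required $2\alpha>D$, so the ordinary gradient action
was available only on a line. But is the difficulty in higher dimensions due
to the field, or only to the exponential? We could square the field,
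threshold it, or combine it with its derivatives, and we could retune this
recipe as the cutoff changes. Rigorous obstructions are known for the
exponential \cite{trivial}, but as far as we know not for general recipes
\cite{earlier}. Here we optimize over all local recipes at once.

We work on the unit torus, and assume throughout that $\alpha>0$ and
\[
\beta\equiv D-2\alpha>0 .
\]
Let $\phi$ be the centered Gaussian field whose covariance has Fourier
coefficients $\hat G(k)=|k|^{-2\alpha}$ for $k\in2\pi\mathbb Z^D$, $k\ne0$,
and $\hat G(0)=1$. The kinetic energy of a function $h$ is
$\mathcal E(h)=\sum_k|k|^{2\alpha}|\hat h(k)|^2$. We call the ball of radius
$r$ about $x$ the {\it window} at $x$. A {\it parametrization of range $r$}
is any nonnegative Borel function $F$ of the field in the window at the
origin. It defines the random distribution
\begin{equation}
Q(x)=\frac{F_x}{\int dy\,F_y},\qquad F_x=F[\phi(x+\cdot)] ,
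\label{Q}
\end{equation}
and we ask only that the denominator be positive and finite with probability
one. The coupling $\ell$ can be absorbed in $F$, so the prior of
Ref.~\cite{bcs}, with the field smeared over a window, is a special case
\cite{norm}. We also allow $F$ to be drawn at random, independently of
$\phi$; this includes averaging over $\ell$.

The prior assigns to the data the probability density
$Z_N=\langle Q(x_1)\cdots Q(x_N)\rangle$, and after $n$ samples the Bayesian
estimate of the distribution is $Q^{(n)}_{\rm est}=Z_{n+1}/Z_n$. Suppose
that the samples really are drawn independently from $P(x)$. Writing
$\KL(P\|Q)=\int P\ln(P/Q)$, the excess logarithmic loss per sample is
\begin{equation}
\mathcal R_N(F)=\frac1N\KL(P^{\otimes N}\|Z_N)
=\frac1N\sum_{n=0}^{N-1}\E\,\KL\big(P\|Q^{(n)}_{\rm est}\big).
\end{equation}
Someone who ignores the data and always guesses the flat distribution
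achieves $I_0=\KL(P\|1)$. How many samples does it take to do better?

The answer involves the capacity of the unit ball,
\begin{equation}
c_*=\sup_f\frac{(\int f)^2}{U(f)},\qquad
U(f)=\int\frac{d^Dk}{(2\pi)^D}\frac{|\hat f(k)|^2}{|k|^{2\alpha}},
\end{equation}
where $f$ runs over smooth functions supported in that ball. Define
\begin{equation}
N_*=\frac1g,\qquad g=4\alpha c_*r^\beta L,\qquad L=\ln(1/r).
\label{Nstar}
\end{equation}
For the gradient action in three dimensions $c_*=4\pi$ and
$N_*=1/(16\pi rL)$. For a nonzero finite positive measure $\rho$ on $[-1,1]$
let $m_\rho(z)=\int e^{\gamma z}\rho(d\gamma)$, and for $\tau>0$ let
\begin{equation}
I_\tau=\inf_{\rho,h}\left\{
\KL\Big(P\,\Big\|\,\frac{m_\rho(h)}{\int m_\rho(h)}\Big)
+\frac{\mathcal E(h)}{2\tau}\right\},
\label{I}
\end{equation}
where $h$ has finite kinetic energy and $m_\rho(h)$ is integrable. Let
$I^{\rm exp}_\tau$ be the same infimum with $m_\rho(h)=e^{-h}$.

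\medskip
\noindent{\bf Theorem 1.} {\it Let $0<2\alpha<D$, and let $P$ be a
continuous, strictly positive density. If $r\to0$ and $N\to\infty$ with
$N/N_*\to\tau\in[0,\infty)$, then
\begin{equation}
\inf_F\mathcal R_N(F)\longrightarrow I_\tau ,
\end{equation}
where the infimum is over all parametrizations of range $r$, random or not.
For every $\epsilon\in(0,1)$ there are exponential parametrizations, chosen
without reference to $P$ or $N$, for which
$\limsup\mathcal R_N\le I^{\rm exp}_{(1-\epsilon)\tau}$ whenever $\tau>0$.
If $\alpha\le1$, then $I^{\rm exp}_\tau=I_\tau$.}
\medskip

Taking $h$ to be a smooth approximation to $-\ln P$ shows that
$I^{\rm exp}_\tau\to0$ as $\tau\to\infty$. Thus nothing improves on the flat
guess for $1\ll N\ll N_*$, while the exponential has almost no excess loss
at large multiples of $N_*$. Since $N_*$ diverges as the cutoff is removed,
we should expect little of the continuum theory.

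\medskip
\noindent{\bf Theorem 2.} {\it Let $0<2\alpha<D$. Every limit in law, for
the weak topology, of the distributions (\ref{Q}) along a sequence of
parametrizations with $r\to0$ has the form
\begin{equation}
Q(x)=w_0+\sum_{j\ge1}w_j\,\delta(x-y_j),
\label{atoms}
\end{equation}
where the $y_j$ are independent and uniform, and are independent of the
random weights.}
\medskip

Under such a prior the positions of distinct samples say nothing about the
weights. So if $N$ distinct samples are possible at all, the estimate they
produce is $1-\theta_N+(\theta_N/N)\sum_i\delta(x-x_i)$, with $\theta_N$
fixed by the prior. This is never closer in total variation to a density $P$
than the flat guess is. The only use the theory can make of the data is to
put a spike on each point, which is the behavior that Ref.~\cite{bcs} set
out to avoid.

The proofs start by separating long and short distances \cite{methods}.
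Constants $c,C$ may change from line to line, but neither they nor the $o(1)$
terms depend on $F$. Let $\kappa$ be the convolution with itself of a smooth,
nonnegative, radial bump of radius $1/2$, and put
\begin{equation}
G_a(x)=\int_0^a\frac{du}{u^{1+\beta}}\,\kappa(x/u),\qquad
\hat G_a(k)=\int_0^a du\,u^{2\alpha-1}\hat\kappa(uk).
\end{equation}
We normalize $\kappa$ so that $\hat G_\infty(k)=|k|^{-2\alpha}$. For small
$a$ we can then write $\phi=X+Y$ with independent terms. The field $Y$ has
covariance $G_a$, so its restrictions to sets more than $a$ apart are
independent. The field $X$ has covariance $H_a=G-G_a$ and is smooth. Indeed,
for every $j$,
\begin{equation}
\hat G_a(k)\ge\frac{c}{(a^{-1}+|k|)^{2\alpha}},\qquad
0\le\hat H_a(k)\le\frac{C_j}{(1+|k|)^{2\alpha}(1+a|k|)^{j}} .
\label{spectra}
\end{equation}
We always take $r\ll a$. The first bound then controls the Cameron--Martin
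norm of $Y$:
\begin{equation}
\|h\|_Y^2\equiv\sum_k\frac{|\hat h(k)|^2}{\hat G_a(k)}
\le Cr^{-2\alpha}\int dx\,\big(h^2+r^{2D}|\nabla^Dh|^2\big).
\label{CM}
\end{equation}
In particular $\phi$, $Y$ and all smooth shifts of $Y$ have the same null
events, and Eq.~(\ref{Q}) makes sense for each of them.

Write $|h|_r=\max_{j\le D}r^j\sup|\nabla^jh|$, adding a second subscript
when the supremum is restricted to a set. If $f$ is supported in a ball $B$
of radius comparable to $r$, we can cut $h$ off outside the doubled ball and
use Eq.~(\ref{CM}) to get
\[
\Big|\int fh\Big|\le Cr^{\beta/2}|h|_{r,2B}\,[\Var Y(f)]^{1/2},
\qquad Y(f)=\int fY .
\]
Apply this once in each argument of a covariance kernel. The $j$th
derivatives of $H_a$ and $G_\infty-G_a$ are $O(a^{-\beta-j})$, and those of
$G_a(x)$ are $O(|x|^{-\beta-j})$. For $f$ and $f'$ supported in such balls,
whose centers are separated by a distance $d$ of at least eight radii, we
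find
\begin{gather}
\Var Y(f)=[1+O((r/a)^\beta)]\,U(f),\qquad
\Var X(f)\le C(r/a)^\beta U(f),\label{var}\\
|{\rm Corr}(Y(f),Y(f'))|\le C(r/d)^\beta .\label{corr}
\end{gather}

Since $F$ need not be continuous, it does not help to know that a
perturbation changes each window only slightly. What we need is that it
leaves a chosen window exactly as it was.

\medskip
\noindent{\bf Lemma 1.} {\it For smooth $h$, there is a joint distribution
of $Y$ and a field $Y'$ with the law of $Y+h$ that has the following
property. If an event $A$ and a point $x_*$ are chosen using $Y$ and
independent randomness, then
\begin{equation}
\Pr(A,\ Y\ne Y'\text{ in the window at }x_*)
\le C\sqrt g\,|h|_r\,[\Pr(A)+r^D].
\label{couple}
\end{equation}
The same holds if they are chosen using $Y'$ instead of $Y$.}
\medskip

To prove this, take a lattice of points $z_j$ with spacing
$r'=1/\lceil1/r\rceil$. Let $\mathcal H$ be the Sobolev space
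$H_0^D((-2,2)^D)$, and for $b_j\in\mathcal H$ put
\[
(Jb)(x)=c\,r^{-\beta/2}\sum_jb_j\big((x-z_j)/r'\big).
\]
The patches overlap a bounded number of times, so for small $c$
Eq.~(\ref{CM}) gives $\|Jb\|_Y^2\le\sum_j\|b_j\|_{\mathcal H}^2$. Let
$\Xi_j$ be independent centered Gaussian random functions with
Cameron--Martin space $\mathcal H$. By duality the covariance of $J\Xi$ is
at most that of $Y$, so we may write $Y=J\Xi+Y^\circ$ with $Y^\circ$
Gaussian and independent of $\Xi$. A smooth partition of unity gives $h=Jb$
with $\|b_j\|\le\delta=Cr^{\beta/2}|h|_r$.

Now couple each $\Xi_j$ to a variable $\Xi_j'$ with the law of $\Xi_j+b_j$,
so that they are equal as often as possible. Do this independently for each
$j$ and independently of $Y^\circ$, and set $Y'=J\Xi'+Y^\circ$. Given
$(Y^\circ,\Xi)$, the probability that $\Xi'_j\ne\Xi_j$ is
\[
\big(1-e^{\|b_j\|\zeta_j-\|b_j\|^2/2}\big)_+\le\delta(|\zeta_j|+1),
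\]
where $\zeta_j$ is a standard normal variable determined by $\Xi_j$. A
window meets a bounded number of patches, so the left side of
Eq.~(\ref{couple}) is at most $C\delta\,\E[1_A(1+\max_j|\zeta_j|)]$. There
are $O(r^{-D})$ patches, and hence
$\E(\max_j|\zeta_j|-C\sqrt L)_+\le r^D$. This proves Eq.~(\ref{couple}).
Conditioning on $\Xi'$ instead proves the last assertion of the lemma.

Theorem 2 follows quickly. Fix $a$, condition on $X$, and apply the lemma
with $h=X$, so that $Y'$ is a copy of $\phi$. The distributions $Q[Y]$ and
$Q[Y']$ are proportional on the set where the windows agree. Their total
variation distance is therefore at most the sum of the weights they give to
the rest. Drawing $x_*$ from each in turn bounds the mean distance by
$C\sqrt g\,\E|X|_r$, which vanishes as $r\to0$.

Divide the torus into $K^D$ equal cubes, and define the {\it core} of a cube
to be the set of its points at least $2a$ from its boundary. For the field
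$Y$, the integrals of $F_x$ over the cores are independent and identically
distributed. By translation invariance, the mean weight of $Q[Y]$ outside
the cores is at most $4DKa$. Let $r\to0$ and then $a\to0$, noting that a
limiting $Q$ has flat mean and so gives no weight to the faces of the cubes.
We conclude that, for every $K$, the joint law of the weights of the cubes
is invariant under permutations. By Kallenberg's theorem \cite{kallenberg}
this implies Eq.~(\ref{atoms}).

We turn to the lower bound in Theorem 1. We will find a set $\mathcal A$ of
data, independent of $F$, such that
\begin{equation}
P^{\otimes N}(\mathcal A)\to1,\qquad
Z_N(\mathcal A)\le e^{-N[I_\tau-o(1)]}.
\label{goal}
\end{equation}
This suffices, because
$\KL(P^{\otimes N}\|Z_N)\ge-P^{\otimes N}(\mathcal A)\ln Z_N(\mathcal A)-\ln2$.
The bound survives averaging over $F$, so we may take $F$ to be fixed.

Set $\eta=\alpha/(10D^2)$. Divide the torus into $\lfloor N^{1/D}\rfloor^D$
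equal cubic {\it boxes}, and divide each box into $\lfloor N^\eta\rfloor^D$
equal cubic {\it blocks}. Choose $a=N^{-1/D-2\eta}$ and define the core of
each block as above. The cores fill all but $o(1)$ of the volume, and since
$N\le Cr^{-\beta}$, the ratio $r/a$ is at most a positive power of $r$. Let
$\bar p\sim N^{-\eta D}$ be $N$ divided by the number of blocks; then
$r^D\ll\bar p\ll1$. We define $\mathcal A$ by three conditions:
\begin{enumerate}
\item[(i)] the empirical distribution is within $\epsilon_N$ of $P$ in a
metric for weak convergence;
\item[(ii)] all but $\epsilon_NN$ of the samples lie in cores and are alone
in their blocks;
\item[(iii)] the squares of the numbers of samples in the boxes sum to at
most $CN$.
\end{enumerate}
If $\epsilon_N\to0$ slowly enough and $C$ is large, then
$P^{\otimes N}(\mathcal A)\to1$. For (ii) the expected number of exceptions
is $o(N)$, and the sum in (iii) has mean and variance $O(N)$.

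The denominator in Eq.~(\ref{Q}) couples all the blocks, but we can remove
it by letting the samples arrive in time. Take a Poisson process of points
$(x,y)$ with unit intensity on the torus times $[0,\infty)$, and let $(x,y)$
arrive at time $y/F_x$. Given the field, the positions of the first $N$
arrivals are independent samples from $Q$. Let $p(s,h)$ be the probability
that a specified core has been hit by time $s$ when the field is $Y+h$. Then
\begin{equation}
\left|\ln\frac{p(s,h_1)+r^D}{p(s,h_0)+r^D}\right|
\le C\sqrt g\,|h_1-h_0|_{r,\rm block}.
\label{lip}
\end{equation}
To see this, let $h$ be $h_1-h_0$ cut off smoothly in the margin of the
block. Apply Lemma 1, using the same Poisson points for $Y+h_0$ and
$Y'+h_0$. Take $A$ to be the event that the core is hit in the first field,
and $x_*$ to be the position of the first hit. If that window is unchanged,
the core is hit in the second field as well. Thus
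\[
p(s,h_1)+r^D\ge(1-C\sqrt g\,|h|_r)\,[p(s,h_0)+r^D].
\]
Going from $h_0$ to $h_1$ in many small steps, and then interchanging them,
gives Eq.~(\ref{lip}).

Equation (\ref{lip}) sets the scale $N_*$. To find the constant we need the
precise response to a uniform shift,
$\mu_s(z)=p(s,z/\sqrt g)/\bar p$, which is the same for every core.

\medskip
\noindent{\bf Lemma 2.} {\it Suppose $\tau>0$, and fix $z_0$ and $M_0$.
Whenever $\mu_s(0)\le M_0$, there is a nonzero finite positive measure
$\rho_s$ on $[-1,1]$ such that
\begin{equation}
\mu_s(z)=m_{\rho_s}(z)+o(1),
\label{response}
\end{equation}
uniformly in $F$, $s$ and $|z|\le z_0$.}
\medskip

Fix a small $\epsilon>0$ and tile the core by $n$ cubic cells of side
between $\epsilon r/2$ and $\epsilon r$, continuing the tiling into the
margin. Then $n$ grows as a power of $1/r$. Since $\tau>0$ we have
$N=r^{-\beta+o(1)}$, and so
\begin{equation}
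n/\bar p\le C_\epsilon r^{-D}/N=r^{-2\alpha+o(1)} .
\label{count}
\end{equation}
In the field $Y+z/\sqrt g$, let $A_i$ be the event that cell $i$ is hit by
time $s$. Write $q=\Pr(A_i)$ and $p=p(s,z/\sqrt g)$. By Eq.~(\ref{lip}),
$p=O(\bar p)$.

The event $A_i$ depends on the field only in a ball $B$ of radius
$(1+D\epsilon)r$. Call two cells neighbors if their centers are within
$K_0r$, where $K_0\ge16$ is large enough that the bound (\ref{corr}) is at
most $1/2$ for all other pairs. Let $\tilde A_i$ be the event that $A_i$
occurs but no lexicographically earlier neighbor is hit, and let $\tilde q$
be its probability. We claim that
\begin{equation}
nq=O(\bar p),\qquad p=n\tilde q+o(\bar p).
\label{declump}
\end{equation}
This is immediate if $q<r^{2D}$, since then $p$ and $n\tilde q$ are both at
most $nq=o(\bar p)$.

Otherwise we use hypercontractivity \cite{nelson}. Hits in different cells
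are independent given the field, so $\Pr(A_i\cap A_j)\le q^{2/(1+c_{ij})}$,
where $c_{ij}$ is the bound in Eq.~(\ref{corr}). This is at most $q^{4/3}$
for cells that are not neighbors, and at most $2q^2$ for cells more than
$rL^{2/\beta}$ apart. The sum over all pairs of non-neighbors in the core
therefore obeys
\[
\Sigma\le nq\,(\Lambda q^{1/3}+2nq),\qquad\Lambda=C_\epsilon L^{2D/\beta}.
\]
The Cauchy--Schwarz inequality, applied to the number of cells hit, gives
\[
p\ge\frac{nq}{C_\epsilon+\Lambda q^{1/3}+2nq}.
\]
As $p\to0$, we obtain $nq\le2p(C_\epsilon+\Lambda q^{1/3})$. This shows
first that $q$ is at most a positive power of $r$, so that
$\Lambda q^{1/3}\to0$, and then that $nq=O(\bar p)$ and $\Sigma=o(\bar p)$.
The events $\tilde A_i$ for neighboring cells are disjoint, so
inclusion--exclusion gives $p\ge n\tilde q-\Sigma$. Conversely, the
lexicographically first cell hit in the core satisfies $\tilde A_i$, unless
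it is one of the $o(n)$ cells within $K_0r$ of the boundary of the core.
Hence $p\le n\tilde q+o(nq)$, which proves Eq.~(\ref{declump}).

It remains to see how $\tilde q$ depends on $z$. Let $\Gamma_B$ be the
linear functional of the field in $B$ such that
${\rm Cov}(\Gamma_B,Y(f))=\int f$ for all $f$ supported in $B$. Adding a
constant $y$ to the field multiplies its law in $B$ by
$\exp(y\Gamma_B-\frac12y^2\Var\Gamma_B)$. By Eq.~(\ref{var}) and scaling,
\begin{equation}
\Var\Gamma_B=\sup_f\frac{(\int f)^2}{\Var Y(f)}
=[1+o(1)]\,b\,c_*r^\beta,\qquad b=(1+D\epsilon)^\beta .
\end{equation}
The event $\tilde A_i$ involves the larger ball $B'$ of radius $(K_0+2)r$.
But $\Gamma_{B'}-\Gamma_B$ is independent of the field in $B$, and
$\Var\Gamma_{B'}/g=O(1/L)$. Since $\tilde A_i\subset A_i$, it follows that
\begin{equation}
\tilde q=\E\big[e^{z\gamma};\tilde A_i\big]+o(q),\qquad
\gamma=\Gamma_B/\sqrt g ,
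\end{equation}
where the expectation is taken in the unshifted field. The Gaussian variable
$\gamma$ has variance $[b+o(1)]/(4\alpha L)$. With Eq.~(\ref{count}), this
gives
\[
\E\big[e^{z_0|\gamma|};|\gamma|>b\big]\le r^{2\alpha b-o(1)}=o(\bar p/n).
\]
Thus Eq.~(\ref{response}) holds for the measure on $[-b,b]$ given by
$n/\bar p$ times the law of $\gamma$ restricted to
$\tilde A_i\cap\{|\gamma|\le b\}$. Its mass is at most $M_0+o(1)$, so
rescaling it to $[-1,1]$ makes an error $O(\epsilon)$. Let $\epsilon\to0$
slowly, and add a vanishing mass at the origin if the measure is zero. This
proves Lemma 2.

Now we ask what the long wavelength field can do at a cost of order $N$ in
the action. Fix $M=I_0+1$, a large $T$ and a small $\theta$. Write
$\sqrt gX=h+u$. If $\tau>0$ we put the modes with $|k|\le K$ into $h$; if
$\tau=0$ we take $h=0$. Sobolev's inequality in each box gives
\begin{equation}
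\frac1N\sum_{\rm boxes}|u|^2_{r,\rm box}\le Cg\sum_k\omega_k\zeta_k^2,
\qquad\omega_k=(1+N^{-1/D}|k|)^{4D}\hat H_a(k),
\label{sob}
\end{equation}
where the sum is over the real Fourier modes of $u$ and the $\zeta_k$ are
independent standard normal variables. Equation (\ref{spectra}) and our
choice of $\eta$ imply
\[
\sum_k\omega_k\le CN^{8\eta D}a^{-\beta}=o(N),\qquad
\omega_k\le C(1+|k|)^{-2\alpha}+CN^{8\eta D-2\alpha/D},
\]
and the last term tends to zero. Markov's inequality for the exponential of
the sum yields
\[
\Pr\Big(g\sum_k\omega_k\zeta_k^2>\theta^4\Big)
\le\exp\left[-\frac{\theta^4/g-2\sum_k\omega_k}{4\max_k\omega_k}\right].
\]
This is eventually less than $e^{-MN}$, provided that we fix $K$ large
enough when $\tau>0$.

The norm $\|h\|^2=\mathcal E(h)+\hat h(0)^2$ is at most $g$ times a $\chi^2$
variable with a fixed number of degrees of freedom. Except with probability
$e^{-MN}$, then, $h$ lies in a fixed bounded set of trigonometric
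polynomials of degree set by $K$, on which $|h(x)|\le z_0$, say. From now on
we condition on a field $X$ that avoids both exceptional events.

Call a box bad if $|u|_{r,\rm box}>\theta$. By Eq.~(\ref{sob}) there are at
most $C\theta^2N$ bad boxes. By (iii) and the Cauchy--Schwarz inequality,
data in $\mathcal A$ have at most $C\theta N$ samples in them. Label the
cores in the remaining boxes by $j$, with centers $y_j$. Given $X$, their
hitting times $s_j$ are independent, with continuous distribution functions
$p_j(s)$, and Eq.~(\ref{lip}) gives
\begin{equation}
p_j(s)/\bar p=e^{O(\theta)}\mu_s(h(y_j))+o(1).
\label{pj}
\end{equation}
The constant in $O(\theta)$ does not depend on $K$.

Let $s^*$ be the first time at which $\mu_s(0)=M_0$, or infinity if there is
none. If $s^*$ is finite, Eqs.~(\ref{lip}) and (\ref{pj}) show that
$\sum_jp_j(s^*)\ge ce^{-Cz_0}M_0N$. The probability that at most $N$ cores
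have been hit by then is at most $\exp[N-(1-e^{-1})\sum_jp_j(s^*)]$. For
large $M_0$, therefore, the $N$th sample arrives by time $s^*$ except with
probability $e^{-MN}$. Divide $[0,s^*]$ into $O(N)$ intervals, on each of
which $\sum_jp_j(s)$ increases by at most one, and consider one such
interval $[s',s'']$.

Let $m(x)=m_{\rho_{s'}}(h(x))$, using Lemma 2. If $\tau=0$ we need
Eq.~(\ref{response}) only at $z=0$, where it holds with a point mass at the
origin. Write $[y]_T$ for the nearest point to $y$ in $[-T,T]$, and define
\begin{equation}
t(x)=-\Big[\ln\frac{m(x)}{P(x)}\Big]_T,\qquad
S=\sum_j\Big(t(y_j)1_{s_j\le s'}+T\,1_{s'<s_j\le s''}\Big).
\end{equation}
Because $\ln m_\rho$ always has slope between $-1$ and $1$, the possible
functions $t$ form a bounded equicontinuous family. Suppose that the data
lie in $\mathcal A$ and that the $N$th sample arrives during $[s',s'']$.
Then $S$ is at least the sum of $t(y_j)$ over the cores hit by the first $N$
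samples, and conditions (i) and (ii) give
\[
S\ge N\Big[\int Pt-CT\theta-o(1)\Big].
\]
On the other hand, by independence and Eqs.~(\ref{response}) and (\ref{pj}),
\begin{align*}
\ln\E[e^S|X]&\le\sum_j\big(e^{t(y_j)}-1\big)p_j(s')+e^T\\
&\le N\Big[\int(e^t-1)\min(m,e^TP)+C_T\theta+o(1)\Big].
\end{align*}
We may insert the minimum because $e^t-1<0$ wherever $m>e^TP$. The integrand
is then bounded in terms of $T$ and $P$, so restoring the bad boxes costs
little and $C_T$ does not depend on $K$.

With $\Phi(y)=e^y-1-y$, a check of the three ranges of $\ln(m/P)$ shows that
\[
Pt-(e^t-1)\min(m,e^TP)\ge P\,\Phi\big([\ln(m/P)]_T\big).
\]
Applying Markov's inequality to $e^S$ and summing over the intervals, we
arrive at
\begin{gather}
\Pr(\mathcal A|X)\le e^{-N[\Psi_T(h)-C_T\theta-o(1)]}+e^{-MN},\label{cond}\\
\Psi_T(h)=\inf_\rho\int P\,\Phi\big([\ln(m_\rho(h)/P)]_T\big).\nonumber
\end{gather}

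The last step is to average over $h$. For $\tau>0$, take $\tau'>\tau$ and
set $I'=\inf_h\{\Psi_T(h)+\|h\|^2/2\tau'\}$, the infimum being over all $h$
of finite norm. Since $Ng/\tau'$ has a limit smaller than one,
$\E\exp(N\|h\|^2/2\tau')$ stays bounded. For $\tau=0$ set $I'=\Psi_T(0)$. In
both cases $I'\le I_0<M$, and Eq.~(\ref{cond}) gives
\[
Z_N(\mathcal A)\le e^{-N[I'-C_T\theta-o(1)]}.
\]

Let $\theta\to0$, and then let $T\to\infty$ and $\tau'\to\tau$. Nearly
optimal pairs $(h,\rho)$ for $I'$ have bounded $\|h\|$, so along a
subsequence the functions $h$ converge almost everywhere, and their norm
cannot increase in the limit. The masses of the measures $\rho$ stay away
from zero and infinity, since otherwise Fatou's lemma would make the
integral in $\Psi_T$ diverge. Hence the measures also converge along a
subsequence. For the limiting pair, with $m=m_\rho(h)$, we have
\[
\int P\,\Phi(\ln(m/P))\ge\KL\big(P\,\|\,m/\textstyle\int m\big),
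\]
and Fatou's lemma gives $\liminf I'\ge I_\tau$. This proves
Eq.~(\ref{goal}). The same compactness argument shows that the infimum in
Eq.~(\ref{I}) is attained, once the mean of $h$ is absorbed in $\rho$. So
$I_\tau>0$ unless $P$ is flat.

Can the bound be reached? For $\tau=0$ we take $F=1$. For $\tau>0$, fix a
pair $(\rho,h)$ in Eq.~(\ref{I}). We may assume that $h$ has mean zero and
that $\rho$ has mass one. We may also assume that $h$ is a trigonometric
polynomial: convolution with a Fej\'er kernel increases neither
$\mathcal E(h)$ nor, by convexity, $\int m_\rho(h)$, and
$\int P\ln m_\rho(h)$ converges because $\ln m_\rho$ is Lipschitz.

Choose $f$ in the unit ball with $U(f)=1$ and
$\int f\ge[(1-\epsilon)c_*]^{1/2}$, and define
\begin{gather}
\xi(x)=r^{\beta/2-D}\int dy\,f(y/r)\,\phi(x+y),\qquad
\lambda^2=4\alpha(1-\epsilon)L,\nonumber\\
F_x=\int\rho(d\gamma)\,e^{\gamma\lambda\xi(x)-\gamma^2\lambda^2/2}.
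\label{opt}
\end{gather}
Put $g'=\lambda^2r^\beta(\int f)^2\ge(1-\epsilon)^2g$. When $\rho$ is a
point mass at $-1$, this is the smeared exponential prior with
$\ell^{2\alpha-D}=1/g'$, and it involves neither $P$ nor $N$.

Keep the same $a$ as before and split $\xi=\xi_X+\xi_Y$. By
Eq.~(\ref{var}), the variance $v$ of $\xi_Y(x)$ satisfies
$\lambda^2(v-1)\to0$, and $\lambda^2\Var\xi_X\to0$. For any trial law $\nu$
of $(X,Y)$, Jensen's inequality gives
\begin{equation}
\ln Z_N\ge\sum_i\E_\nu\ln F_{x_i}-N\ln\int dx\,\E_\nu F_x
-\KL(\nu\|{\rm prior}).
\label{gibbs}
\end{equation}
We construct $\nu$ in two steps. First shift $X$ by $h/\sqrt{g'}$. This
costs $[1+o(1)]\mathcal E(h)/2g'$ in relative entropy, and makes
$\lambda\xi_X(x)$ Gaussian with mean $h(x)+o(1)$ and variance $o(1)$. Next,
call a sample isolated if there is no other within distance $4a$. The
variables $\xi_Y(x_i)$ at the isolated samples are independent, and we
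reweight the law of $Y$ by the product of the factors
$k_i(\xi_Y(x_i))/\E k_i$, where
\[
k_i(y)=1_{|y|\le\lambda+\sqrt\lambda}
\int\rho(d\gamma)\,e^{\gamma[\lambda y+h(x_i)]-\gamma^2\lambda^2/2}.
\]
A Gaussian integral gives $\E k_i=[1+o(1)]m_\rho(h(x_i))$.

Since $\ln F_x$ has slope at most one in absolute value as a function of
$\lambda\xi(x)$, we have $\E_\nu\ln F_{x_i}=\E_\nu\ln k_i+o(1)$. After
subtracting its share of the relative entropy, each isolated sample thus
contributes $\ln m_\rho(h(x_i))+o(1)$ to Eq.~(\ref{gibbs}). The other
samples are unaffected by the reweighting and contribute at least $-CL$
each. Their expected number is $O(N^2a^D)=o(N/L)$.

Finally we need the normalization. At points more than $2a$ from every
isolated sample, $\E_\nu F_x=[1+o(1)]m_\rho(h(x))$. Elsewhere $\xi_Y(x)$ is
correlated with at most one of the reweighted variables, say with covariance
$w$. If that variable equals $y$, the mean of the term labeled by $\gamma$
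in Eq.~(\ref{opt}) is multiplied by
\[
\exp\Big[\frac{\gamma\lambda wy}{v}-\frac{(\gamma\lambda w)^2}{2v}\Big]
\le e^{y^2/2v}\le r^{-2\alpha(1-\epsilon)-o(1)} .
\]
By Eq.~(\ref{corr}), the same factor is bounded once $x$ is more than
$rL^{1/\beta}$ from the sample. Hence
\[
\int dx\,\E_\nu F_x\le\int m_\rho(h)+o(1)+CNa^D
+Nr^{\beta+2\alpha\epsilon-o(1)},
\]
and the last two terms vanish. Averaging Eq.~(\ref{gibbs}) over the data
gives
\begin{equation}
\limsup\mathcal R_N\le
\KL\Big(P\,\Big\|\,\frac{m_\rho(h)}{\int m_\rho(h)}\Big)
+\frac{\mathcal E(h)}{2(1-\epsilon)^2\tau}.
\end{equation}
Optimizing over $h$ with $\rho=\delta_{-1}$ proves the assertion about
exponentials, after renaming $\epsilon$. Optimizing over $\rho$ and
$\epsilon$ as well gives $I_\tau$.

For $\alpha=1$ the kinetic energy is $\int|\nabla h|^2$, and for $\alpha<1$
it is the integral of $[h(x)-h(y)]^2$ against a positive kernel. In both
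cases the function $\psi=-\ln m_\rho(h)$ has
$\mathcal E(\psi)\le\mathcal E(h)$, while $e^{-\psi}=m_\rho(h)$. Therefore
$I_\tau^{\rm exp}=I_\tau$, and the proof of Theorem 1 is complete.

Why does the factor $4\alpha L$ appear in Eq.~(\ref{Nstar})? A
parametrization makes itself sensitive to the long wavelength field by
putting its weight on rare windows. The abundance of windows of probability
$q$ responds to a uniform shift with a logarithmic derivative of at most
about $[2c_*r^\beta\ln(1/q)]^{1/2}$. But there must be enough such windows
to hold $N$ distinct samples, so $q$ cannot be much smaller than $Nr^D$,
which at the onset of learning is $r^{2\alpha}$ up to logarithms. The cutoff
thus puts a floor $N_*$ under the effective stiffness of the prior. For the
gradient action the minimizer in $I^{\rm exp}_\tau$ obeys
$\nabla^2h=\tau(P-e^{-h}/\int e^{-h})$, which is the classical equation of
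Ref.~\cite{bcs}, with the data replaced by their mean and the stiffness held
at this floor.

Three restrictions should be kept in mind. Our lower bound concerns the loss
accumulated over all $N$ predictions, and not the last prediction alone. It
applies to mixtures of parametrizations whose ranges are all at most $r$,
and so does not prevent learning with a cutoff that stays coarse or is
selected by the data. And the underlying field is free; we say nothing about
interactions that are retuned with the cutoff. Within these limits, the
failure of the theory for $2\alpha<D$ belongs to the field, and no local
reparametrization removes it.

\begin{thebibliography}{9}
\bibitem{bcs}
W. Bialek, C. G. Callan, and S. P. Strong, Phys. Rev. Lett. {\bf 77}, 4693
(1996).

\bibitem{trivial}
S. Albeverio, G. Gallavotti, and R. H{\o}egh-Krohn, Commun. Math. Phys.
{\bf 70}, 187 (1979), proved that the exponential interaction is trivial for
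$D>2$. A. Shamov, J. Funct. Anal. {\bf 270}, 3224 (2016), showed that a
subcritical exponential of a Gaussian field can exist only if the covariance
kernel has all moments with respect to an equivalent reference measure.
These are the closest precedents we know for Theorem 2; they do not treat
general $F$ or the number of samples. At $2\alpha=D$ the weakly coupled
exponential has a nontrivial limit [J.-P. Kahane, Ann. Sci. Math. Qu\'ebec
{\bf 9}, 105 (1985)], so Theorem 2 needs the strict inequality.

\bibitem{earlier}
The square of a field was used by T. E. Holy, Phys. Rev. Lett. {\bf 79},
3545 (1997). I. Nemenman and W. Bialek, Phys. Rev. E {\bf 65}, 026137
(2002), expected the parametrization to matter little, and kept to finite
theories because the meaning of renormalizing a density was unclear. J. B.
Kinney, Phys. Rev. E {\bf 90}, 011301(R) (2014), identifies the growth of
$\alpha$ with $D$ as a basic obstacle. For rigorous rates with ultraviolet
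finite Gaussian priors, see A. W. van der Vaart and J. H. van Zanten, Ann.
Statist. {\bf 36}, 1435 (2008).

\bibitem{norm}
For the exponential, the constant mode cancels in Eq.~(\ref{Q}), and
dividing by the integral is equivalent to the delta function constraint of
Ref.~\cite{bcs}. For other $F$, conditioning on the integral is a different
operation, which we do not consider.

\bibitem{methods}
Several ingredients have familiar sources. For decompositions with finite
range, see C. Hainzl and R. Seiringer, Lett. Math. Phys. {\bf 61}, 75
(2002). Trading the long range part of a free field against an independent
local part is an idea used in percolation, for example by H. Duminil-Copin,
S. Goswami, P.-F. Rodriguez, and F. Severo, Duke Math. J. {\bf 172}, 839
(2023). Counting a cluster by its first member follows R. Arratia, L.
Goldstein, and L. Gordon, Ann. Probab. {\bf 17}, 9 (1989). The product of a
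correlation and a logarithm also governs Gaussian extremes: S. M. Berman,
Ann. Math. Statist. {\bf 35}, 502 (1964); Y. Mittal and D. Ylvisaker,
Stochastic Process. Appl. {\bf 3}, 1 (1975).

\bibitem{kallenberg}
A random probability measure on $[0,1]$ whose weights on the dyadic
intervals of each level are exchangeable has the form (\ref{atoms}). See O.
Kallenberg, Z. Wahrsch. Verw. Gebiete {\bf 27}, 23 (1973), and
{\it Probabilistic Symmetries and Invariance Principles} (Springer, New
York, 2005), Chap.~1. Interleaving binary digits transfers the statement to
the torus.

\bibitem{nelson}
If all correlations between elements of two jointly Gaussian linear spaces
are at most $c$ in absolute value, and $f_1,f_2\ge0$ are functions of the
respective spaces, then $\E f_1f_2\le\|f_1\|_{1+c}\|f_2\|_{1+c}$. This is
the two-function form of the theorem of E. Nelson, J. Funct. Anal. {\bf 12},
211 (1973). We apply it to the conditional probabilities of $A_i$ and $A_j$
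given the field, which lie in $[0,1]$ and have mean $q$.
\end{thebibliography}
\end{document}
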